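\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\EE}{\mathbb E}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}

\title{Irreducible characters of large level of symmetric, finite linear and finite unitary groups vanish almost everywhere}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We construct a continuous time perturbation of Young diagrams, the random removal of rim hooks, in order to study the value of an irreducible character at a random group element. We prove that every irreducible character $\chi^\lambda$ of $S_n$ of level $\ell=n-\max(\lambda_1,\lambda_1')\ge1$ is nonzero on a proportion at most $C\ell^{-\delta}(1+\log\ell)^{-3/2}$ of the group. Here $\delta=0.086\ldots$ is the Erd\H{o}s--Tenenbaum--Ford constant and $C$ is absolute. As a function of $\ell$, this is optimal up to the value of $C$. We then determine all limit laws of irreducible characters of $S_n$ under arbitrary centering and scaling. They are all discrete, so none is normal or exponential. With the analogous notion of level, we prove the same upper bound for $A_n$, for wreath products $H\wr S_n$ with $H$ compact, and, uniformly in $q$, for $GL_n(q)$, $U_n(q)$, $SL_n(q)$ and $SU_n(q)$.
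\end{abstract}

\section{Introduction}

In \cite{DS}, Diaconis and Shahshahani showed that the traces of fixed powers of a large Haar unitary matrix are approximately normal. Stein's method explains such results through the spectrum of a Markov generator. One perturbs the random element for a short time, and an eigenfunction is close to normal when its conditional variance is nearly constant. This was developed for the Laplacian by Meckes \cite{Me}, and for diffusions with drift and for exponential approximation by Du \cite{Du}.

On a compact group the basic eigenfunctions are the irreducible characters, and Fulman \cite{Fu} set the goal of finding their limit laws beyond the defining representation. For a Haar distributed $g$, every irreducible character has $\EE|\chi(g)|^2=1$, but this moment can be misleading. For $U(n)$, the characters of high exterior and symmetric powers tend to zero in probability \cite{NPS,VX}; see also \cite{SZ}.

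In this article we consider the Weyl group $S_n$ of $U(n)$, the normalizer of its maximal torus, and the finite analogues $GL_n(q)$ and $U_n(q)$. We treat all their irreducible characters at once. Put
$$\delta=1-\frac{1+\log\log2}{\log2}=0.08607\ldots,\qquad \Theta(x)=x^{-\delta}(1+\log x)^{-3/2}.$$
The level of the character $\chi^\lambda$ of $S_n$ is $\ell=n-\max(\lambda_1,\lambda_1')$, the number of cells outside a longest row or column. Our main result is that, whenever $\ell\ge1$,
\begin{equation}\label{main}
\PP\big(\chi(g)\neq0\big)\le C\,\Theta(\ell)
\end{equation}
with an absolute constant $C$. The order $\Theta(\ell)$ is attained by partitions with two rows (Proposition \ref{sharp}). Since $\chi^\lambda(1)\le n^\ell$, every irreducible character of $S_n$ of superpolynomial degree vanishes on almost all permutations. No rescaling can repair this, and we obtain the complete list of limit laws for $S_n$ (Corollary \ref{laws}). With the level defined in Section 1.1, the bound \eqref{main} also holds for $A_n$, for $H\wr S_n$ with $H$ any compact group, and for the general and special linear and unitary groups over every finite field (Theorems \ref{sym} and \ref{lin}). We do not treat connected compact groups, or the finite symplectic and orthogonal groups.

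Two lines of earlier work are closest to ours. The first concerns zeros of characters. Miller \cite{Mi} proved that $\chi(g)=0$ with probability tending to one when $g\in S_n$ and the character $\chi$ are \emph{both} uniformly random. Gallagher, Larsen and Miller \cite{GLM} proved the analogue for $GL_n(q)$. These theorems allow an unspecified exceptional set of characters. For an individual character of $S_n$, the $L^p$ norms with $p\ge2$ are bounded in \cite{LM}, and the limit laws of particular families are computed in \cite{DFG,Guo}.

The second line concerns the probability $i(n,k)$ that a random permutation of $n$ points leaves some set of size $k$ invariant. {\L}uczak and Pyber \cite{LP} proved that it decays like a power of $k$, and the exponent $\delta$ was found in \cite{PPR}. Adapting Ford's work on the multiplication table \cite{Fo}, Eberhard, Ford and Green \cite{EFG} showed that
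\begin{equation}\label{efg}
c\,\Theta(k)\le i(n,k)\le C\,\Theta(k),\qquad 1\le k\le n/2 .
\end{equation}
As explained in Section 4, the upper bound in \eqref{efg} is the case of \eqref{main} given by one character of $U(1)\wr S_n$. We use \eqref{efg} only to show that \eqref{main} is sharp.

Our method is to perturb the diagram $\lambda$ by removing each of its rim hooks at rate one. For a single row, the lengths removed are the cycle lengths of a random permutation. The Murnaghan--Nakayama rule shows that, on the event $\chi^\lambda(g)\ne0$, the law of this row process is dominated by that of the process started from $\lambda$. So it suffices to tell the two processes apart. The key observation is that the process is monotone in the diagram, which lets us discard all but a few rows and columns. On a logarithmic time scale we are then comparing Poisson processes of rates one and two. This comparison produces $\delta$, and a barrier argument, whose idea goes back to \cite{Fo,EFG}, produces the logarithmic factor.

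The paper is arranged as follows. Section 2 builds the hook process. Section 3 proves an abstract vanishing theorem for weighted families of partitions. Section 4 applies it to symmetric groups and wreath products, and Section 5 to the finite linear and unitary groups.

\subsection{Notation}

The letters $C,c$ denote positive absolute constants, which may change from line to line. A partition $\lambda$ is identified with its set of cells in $\{1,2,\dots\}^2$, and $\lambda'$ is its transpose. The proportion of permutations with cycle type $\mu$ is $1/z_\mu$. The rim hook of a cell $w\in\lambda$ is
$$\{x\in\lambda:\ x\ge w,\ x+(1,1)\notin\lambda\},$$
where $x\ge w$ is meant coordinatewise.

If $\lambda$ has $r$ diagonal cells, its Frobenius coordinates are $a_i=\lambda_i-i$ and $b_i=\lambda_i'-i$ for $i\le r$. Thus $|\lambda|=\sum_i(a_i+b_i)+r$. The removals of a rim hook with $h$ cells correspond bijectively to the following operations (see \cite{JK,Mac}):
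\begin{itemize}
\item[(F1)] lower one $a_i$ by $h$ to a nonnegative value that is not among the other $a$'s, or do the same with one $b_i$;
\item[(F2)] delete a pair $a_i,b_{i'}$ with $a_i+b_{i'}+1=h$.
\end{itemize}
We use the Murnaghan--Nakayama rule in the following form. If $\chi^\lambda(\rho)\neq0$, then for every ordering of the parts of $\rho$, one can empty $\lambda$ by successively removing rim hooks of those sizes.

A \emph{diagram} is a finite family $\bl=(\lambda^\phi)$ of partitions, called components, each with a positive integer weight $d_\phi$. Its size and its level are
$$|\bl|=\sum_\phi d_\phi|\lambda^\phi|,\qquad \ell(\bl)=|\bl|-\max\{\lambda^\phi_1,(\lambda^\phi)'_1:\ d_\phi=1\},$$
where the maximum of the empty set is $0$. A single partition has weight one. The \emph{coordinates} of $\bl$ are the Frobenius coordinates of its components of weight one. Removing a rim hook with $h$ cells from $\lambda^\phi$ is a \emph{move of length} $d_\phi h$. A partition $\mu$ with $|\mu|\le|\bl|$ is \emph{removable} from $\bl$ if every ordering of its parts is the sequence of lengths of some sequence of moves starting from $\bl$.

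\section{Building the hook process}

For each component $\phi$ and each $w\in\{1,2,\dots\}^2$, take an independent Poisson clock of rate $d_\phi$. When it rings, replace the current partition $\lambda$ of that component by
$$R_w\lambda=\{x\in\lambda:\ x\not\ge w\}\cup\{x\ge w:\ x+(1,1)\in\lambda\}.$$
If $w\in\lambda$, this removes the rim hook of $w$. Otherwise it does nothing. We call the resulting Markov process $\bl_t$ the \emph{hook process}. Its total jump rate is its size $|\bl_t|$.

\begin{lem}\label{mono}
Suppose that one diagram is contained in another, component by component, and drive both by the same clocks. Then the inclusion persists, and every jump time of the smaller process is a jump time of the larger.
\end{lem}
\begin{proof}
By its formula, $R_w$ preserves inclusion. A process jumps exactly when the clock of one of its current cells rings.
\end{proof}

An event depending on the set of jump times is \emph{decreasing} if it is preserved by deleting jump times, and \emph{increasing} if it is preserved by adding them.

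For a single row of weight one, the length $Z_t$ jumps from $y$ to each of $0,\dots,y-1$ at rate one. We call $Z$ the \emph{row process}. The cycle of a uniform permutation of $y$ points through a given point has uniform length in $\{1,\dots,y\}$, and the rest of the permutation is again uniform. Hence the jump lengths of the row process started from $y$ are distributed as the cycle lengths of a uniform element of $S_y$.

For $\sigma>0$, let $G_\sigma$ be the geometric variable with $\PP(G_\sigma\ge y)=e^{-\sigma y}$ for $y=0,1,\dots$. The next lemma is the classical description of record values.

\begin{lem}\label{row}
Start a row process at time $t_0$.
\begin{enumerate}
\item Whatever its initial length, $Z_{t_0+\sigma}$ is stochastically at most $G_\sigma$.
\item If its initial length is distributed as $G_\sigma$, its jump times form a Poisson process on $(t_0,\infty)$ with intensity $dt/(e^{t-t_0+\sigma}-1)$.
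\end{enumerate}
\end{lem}
\begin{proof}
Start an infinite row at time $0$, and let $E_y$ be the first ring of cell $y$. Its length at time $\sigma$ is at least $y$ exactly when $E_1,\dots,E_y>\sigma$. So this length is distributed as $G_\sigma$, and Lemma \ref{mono} gives the first claim.

The jump times are the lower record values of the sequence $(E_y)$. The variables $-\log(1-e^{-E_y})$ are independent standard exponentials, and by lack of memory their upper record values form a Poisson process of rate one. Thus the jump times are Poisson with intensity $d\log(1-e^{-t})=dt/(e^t-1)$. The Markov property at time $\sigma$ gives the second claim.
\end{proof}

Now fix a diagram $\bl$ of size $n$ and an integer $0\le j\le n$. Let $\PP$ be the law of the row process started from $n-j$, and $\QQ$ the law of the hook process started from $\bl$, both at time $t_0$. For a set $\mathcal B$ of diagrams, let $\cR_t(\mathcal B)$ be the event that the jump lengths of $Z$ up to time $t$, in their order, are the lengths of a sequence of moves leading from $\bl$ into $\mathcal B$. We write $\cR_t$ when there is no condition on the final diagram.

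\begin{lem}\label{tilt}
For every nonnegative functional $F$ of a path on $[t_0,t]$,
$$\EE\big[F(Z+j);\,\cR_t(\mathcal B)\big]\le e^{j(t-t_0)}\,\EE_\QQ\big[F(|\bl_\cdot|);\,\bl_t\in\mathc B\big].$$
\end{lem}
\begin{proof}
Fix a sequence of jump lengths for which $\cR_t(\mathcal B)$ holds. Let $z$ be a path from $n$ with these jumps. With respect to Lebesgue measure on the jump times, the density of $Z+j$ at $z$ is $\exp(-\int_{t_0}^t(z_v-j)\,dv)$. The density of $|\bl_\cdot|$ at $z$, on the event $\bl_t\in\mathcal B$, is $\mathcal N\exp(-\int_{t_0}^tz_v\,dv)$. Here $\mathcal N$ is the sum, over all sequences of moves with these lengths that end in $\mathcal B$, of the product of their rates. There is at least one such sequence, and each rate is at least one. So $\mathcal N\ge1$.
\end{proof}

\begin{rem}
The hook process is suggested by the Brownian perturbation on $U(N)$ used in \cite{Du}. There the conditional variance of a Schur function $s_\lambda$ is governed by $|\nabla s_\lambda|^2$. For fixed $\lambda$ and large $N$ its leading term is $N\sum_k|k\,\partial s_\lambda/\partial p_k|^2$, where $p_k=\operatorname{Tr}U^k$. The operator $k\,\partial/\partial p_k$ is a signed sum over the removals of rim hooks of size $k$. We have dropped the signs and the cross terms. This motivation is not used below.
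\end{rem}

\section{Abstract vanishing theorem}

Fix a real number $m\ge20$ and an integer $T$ with $0\le T\le\log(m/20)$. For $u=-1,0,\dots,T$, put $\tau_u=-\log(1-e^u/m)$. Then
\begin{equation}\label{times}
\frac{e^u}{m}\le\tau_u\le\frac{2e^u}{m}\le\frac1{10},\qquad\text{and}\qquad \tau_u-\tau_{u-1}\ge\frac{\tau_u}2\quad\text{for }u\ge0.
\end{equation}
From now on all processes start at time $t_0=\tau_{-1}$. Let $\Pi_k$ be a Poisson process on $(\tau_{-1},\infty)$ with intensity $k\,dt/(e^t-1)$. It has on average $k$ points in each block $(\tau_{u-1},\tau_u]$. By Lemma \ref{row}, it is the set of jump times of $k$ independent rows with initial law $G_{\tau_{-1}}$.

For any set of times and $0\le u\le T$, let $N_u$ be the number of its points in $(\tau_0,\tau_u]$, and define
$$S_u=N_u\log2-u,\qquad D_u=S_u-\min_{0\le v\le u}S_v,\qquad \vartheta(u)=e^{-\delta u}(1+u)^{-3/2}.$$
The indices $u,v$ are integers. The event $\{D_u\le x\}$ is decreasing.

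We need the following standard ballot estimate \cite[Lemma 2.2]{AS}. If $S$ is a random walk with $S_0=0$ and centered steps of finite positive variance, then for $a,y\ge0$,
\begin{equation}\label{ballot}
\PP\Big(\min_{v\le u}S_v\ge-a,\ \ y\le S_u+a\le y+1\Big)\le C'\,\frac{(1+a)(1+y)}{(1+u)^{3/2}},
\end{equation}
where $C'$ depends only on the law of the steps.

\begin{lem}\label{walk}
Let $a,x\ge0$.
\begin{enumerate}
\item For $\Pi_1$ we have $\PP(\min_{v\le u}S_v\ge-a,\ S_u\ge x-a)\le Ce^{a-x/2}\vartheta(u)$.
\item For $\Pi_2$ we have $\PP(D_u\le x)\le Ce^{x/2}\vartheta(u)$.
\end{enumerate}
\end{lem}
\begin{proof}
Define $s=0.528\ldots$ by $2^s=1/\log2$, so that $\delta=1+s-2^s$. If the increments of $N$ are independent Poisson variables of mean $2^s$, the walk $S$ is centered. With respect to this law, the first $u$ increments have density $e^{-sS_u-\delta u}$ for $\Pi_1$, and $e^{(1-s)S_u-\delta u}$ for $\Pi_2$.

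Sum \eqref{ballot} over $y=x,x+1,\dots$. This bounds the first probability by $C(1+a)(1+x)e^{s(a-x)}\vartheta(u)$. By reversal of the increments, $D_u$ has the law of $\max_{v\le u}S_v$. So \eqref{ballot} for $-S$ bounds the second probability by $C(1+x)e^{(1-s)x}\vartheta(u)$. Both claims follow because $1/2<s<1$.
\end{proof}

Next we show that each long row or column of $\bl$ contributes its own stream of jumps.

\begin{lem}\label{dom}
Let $k\in\{2,3\}$, and suppose that $\bl$ has at least $k$ coordinates that are at least $m$. Let $\zeta$ be an exponential variable of rate $9$, independent of $\Pi_k$. For every decreasing event $A$ depending on the jump times up to $\tau_T$,
$$\QQ(A)\le C\,\PP\big(\Pi_k\cap(0,\zeta)\in A\big).$$
\end{lem}
\begin{proof}
Select the $k$ largest coordinates. In each component keep only the first $r_\phi$ diagonal hooks, where $r_\phi\ge0$ is the least number that retains the selected coordinates. Then $\sum r_\phi\le3$. By Lemma \ref{mono}, passing to this smaller diagram can only increase the probability of $A$. The same is true if we then ignore all jumps from the first move of type (F2) onwards. We regard that move as killing the process.

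Before the killing, follow the $2\sum r_\phi$ coordinates individually, and let $\Sigma$ be their current sum. Each move of type (F1) has rate one. The killing has rate $\kappa=\sum r_\phi^2\le9$, and the total rate is $\Sigma+\sum r_\phi$.

Compare this with the system in which the coordinates are independent row processes, all killed together at rate $\kappa$. Every transition of the first system occurs in the second with the same rate, and the total rate of the second is $\Sigma+\kappa$. So up to time $\tau_T$, the law of the first system has density at most $e^{9\tau_T}\le e$ with respect to the second.

In the second system, discard the rows that were not selected. Take independent copies $G^{(1)},\dots,G^{(k)}$ of $G_{\tau_{-1}}$. By \eqref{times}, they are all at most $m$ with probability at least $(1-e^{-1/e})^3$. On this event, replacing the initial lengths by the $G^{(i)}$ only deletes jump times. So at the cost of a constant factor we may start from the $G^{(i)}$, and the jump times are then those of $\Pi_k$ before the killing. The killing time is stochastically at least $\zeta$.
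\end{proof}

We will split the walk $S$ at its minimum. The next two lemmas treat the parts before and after the minimum.

\begin{lem}\label{past}
Suppose that $\bl$ has two coordinates that are at least $m$. Then for $1\le u\le T$,
$$\EE_\QQ\big[1+\tau_u|\bl_{\tau_u}|;\ D_u=0\big]\le C\vartheta(u).$$
\end{lem}
\begin{proof}
We first show that
\begin{equation}\label{D1}
\QQ(D_u\le1)\le C\vartheta(u),\qquad 0\le u\le T.
\end{equation}
Apply Lemma \ref{dom} with $k=2$. Let $V$ be the largest $v\in\{0,\dots,u\}$ with $\tau_v<\zeta$, and let $V=0$ if there is none. For $v<u$, \eqref{times} gives $\PP(V=v)\le9\tau_{v+1}\le Ce^{v-u}$. The bound $\PP(V=v)\le Ce^{v-u}$ is trivial for $v=u$.

If $V=v$ and $D_u\le1$ for $\Pi_2\cap(0,\zeta)$, then $D_v\le1+u-v$ for $\Pi_2$. By independence and Lemma \ref{walk},
$$\QQ(D_u\le1)\le C\sum_{v=0}^ue^{-(u-v)/2}\vartheta(v).$$
Since $\vartheta(v)\le e^{\delta(u-v)}(1+u-v)^{3/2}\vartheta(u)$ and $\delta<1/2$, this proves \eqref{D1}.

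Now let $u\ge1$ and $D_u=0$. Then $S_u\le S_{u-1}$, so there is at most one jump in $(\tau_{u-1},\tau_u]$. Also $S_{u-1}\le S_u+1$, so $D_{u-1}\le1$.

Let $\Gamma$ be the integral of $|\bl_t|$ from $\tau_{u-1}$ until the second subsequent jump, or until infinity if there is no such jump. The size is the jump rate, so the conditional mean of $\Gamma$ given the path up to $\tau_{u-1}$ is at most $2$. The size is nonincreasing, so \eqref{times} gives $\tau_u|\bl_{\tau_u}|\le2\Gamma$ on the event $D_u=0$. Hence the expectation in the lemma is at most $5\,\QQ(D_{u-1}\le1)\le C\vartheta(u)$.
\end{proof}

\begin{lem}\label{future}
For $0\le u\le T$ and $x\ge0$, let $F_u(x)$ be the event that $S_v\ge S_u$ for all $u\le v\le T$ and $S_T-S_u\ge x$. For the row process,
$$\PP\big(F_u(x)\mid Z_{\tau_u}=y\big)\le C(1+\tau_uy)\,e^{-x/2}\,\vartheta(T-u).$$
\end{lem}
\begin{proof}
Put $\sigma=\min(\tau_u,1/y)$, with $1/0=\infty$. The event is increasing and $\PP(G_\sigma\ge y)\ge1/e$. So by Lemma \ref{mono} we may replace $y$ by $G_\sigma$ at the cost of a factor $e$.

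By Lemma \ref{row}, the jump times after $\tau_u$ are then Poisson with intensity at least that of $\Pi_1$. They consist of a copy of $\Pi_1\cap(\tau_u,\infty)$ and an independent Poisson number $M$ of extra points, where
$$\EE M=\log\frac{1-e^{-\tau_u}}{1-e^{-\sigma}}\le\log\frac{\tau_u}{\sigma}\le\log(1+\tau_uy).$$
The extra points raise each $S_v-S_u$ by at most $M\log2$. Apply the first part of Lemma \ref{walk} with $a=M\log2$, and use $\EE2^M=e^{\EE M}$.
\end{proof}

\begin{prop}\label{two}
If $\bl$ has two coordinates that are at least $m$, then for all $x\ge0$,
$$\PP(\cR_{\tau_T},\ D_T\ge x)\le Ce^{j/10}e^{-x/2}\vartheta(T).$$
\end{prop}
\begin{proof}
On this event, choose $u\in\{0,\dots,T\}$ minimizing $S_u$. Then $\cR_{\tau_u}$, $\{D_u=0\}$ and $F_u(x)$ all hold. By the Markov property and Lemma \ref{future}, the probability is at most
$$Ce^{-x/2}\sum_{u=0}^T\vartheta(T-u)\,\EE\big[1+\tau_uZ_{\tau_u};\ \cR_{\tau_u},\ D_u=0\big].$$
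For $u=0$ the expectation is at most $1+\tau_0\,\EE G_{\tau_0-\tau_{-1}}\le3$, by Lemma \ref{row} and \eqref{times}. For $u\ge1$ it is at most $Ce^{j/10}\vartheta(u)$, by Lemmas \ref{tilt} and \ref{past}. Finally, $\sum_u\vartheta(u)\vartheta(T-u)\le C\vartheta(T)$, because $(1+u)^{-3/2}$ is summable.
\end{proof}

With three long coordinates, it is enough to count the jumps.

\begin{prop}\label{three}
Let $m\ge20^4$ and $T=\lfloor\frac34\log m\rfloor$. If $\bl$ has three coordinates that are at least $m$, then $\PP(\cR_{\tau_T})\le Ce^{j/10}m^{-3/16}$.
\end{prop}
\begin{proof}
By Lemma \ref{tilt},
$$\PP(\cR_{\tau_T})\le\PP(N_T\ge1.8\,T)+e^{j/10}\,\QQ(N_T\le1.8\,T).$$
By Lemmas \ref{mono} and \ref{row}, under $\PP$ the variable $N_T$ is stochastically at most a Poisson variable of mean
$$\log\frac{1-e^{-(\tau_T-\tau_{-1})}}{1-e^{-(\tau_0-\tau_{-1})}}\le T+\log2 .$$
Chernoff's bound gives $\PP(N_T\ge1.8\,T)\le2\cdot1.8^{-1.8T}e^{0.8T}\le2e^{-T/4}$. By Lemma \ref{dom} with $k=3$ and Chernoff's bound again,
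$$\QQ(N_T\le1.8\,T)\le C\big(0.6^{-1.8T}e^{-1.2T}+9\tau_T\big)\le C\big(e^{-T/4}+m^{-1/4}\big).$$
\end{proof}

We can now prove the abstract theorem. The parameter $j$ will account for repeated eigenvalues in Section 5.

\begin{thm}\label{abs}
Let $\bl$ be a diagram of size $n$ and level $\ell\ge1$, let $0\le j\le n$, and let $\pi$ be uniform in $S_{n-j}$. Then
$$\PP(\text{the cycle type of }\pi\text{ is removable from }\bl)\le Ce^{j/10}\,\Theta(\ell).$$
\end{thm}
\begin{proof}
We may assume that $\ell$ is large. We may also assume $j\le\log\ell$, since $\ell^{1/10}\Theta(\ell)\ge c$. Realize the cycle lengths of $\pi$ as the jump lengths of the row process. If the cycle type is removable, then $\cR_t$ holds for every $t$. Put $L=\ell^{2/3}$. There are four cases.

\emph{Case 1: two coordinates are at least $\ell/2$.} Apply Proposition \ref{two} with $m=\ell/2$, $T=\lfloor\log(m/20)\rfloor$ and $x=0$. Here $\vartheta(T)\le C\Theta(\ell)$.

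\emph{Case 2: three coordinates are at least $L$.} Proposition \ref{three} with $m=L$ gives the bound $Ce^{j/10}\ell^{-1/8}$, and $1/8>\delta$.

\emph{Case 3: some component has weight $d\ge2$ and $d|\lambda^\phi|\ge L$.} Remove all the cycle lengths of $\pi$ from $\bl$. What is left has size $j$. So the moves in this component have total length $dh$, where $h$ is an integer with $0\le d|\lambda^\phi|-dh\le j$. Thus $\pi$ has an invariant set of size $dh\ge L/2$ on which all cycle lengths are divisible by $d$.

For a given $h$, the expected number of such sets is at most the proportion of elements of $S_{dh}$ with all cycle lengths divisible by $d$. This proportion is
$$[z^h](1-z)^{-1/d}=\frac1d\prod_{i=2}^h\frac{i-1+1/d}{i}\le\frac1d\prod_{i=2}^h\Big(1-\frac1{2i}\Big)\le\frac{C}{\sqrt{dh}}.$$
Summing over $h$ gives the bound $C(j+1)\ell^{-1/3}$.

\emph{Case 4: none of the above.} Call a coordinate of $\bl$ long if it is at least $L$. There are at most two long coordinates. Each is at most $n-\ell$, and if there are two, the smaller is less than $\ell/2$. So their sum is at most $n-\ell/2$.

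Remove all the cycle lengths of $\pi$, following the coordinates individually through (F1) and (F2). Each coordinate is deleted at most once. So the moves that involve an initially long coordinate have total length at most $n-\ell/2+2(L+1)$. Every other move has length at most $2L+1$. Therefore the cycles of $\pi$ of length at most $2L+1$ cover at least $\ell/2-2(L+1)-j\ge\ell/3$ points. The expected number of points in such cycles is at most $2L+1$. Markov's inequality gives the bound $C\ell^{-1/3}$.
\end{proof}

\section{Symmetric groups and wreath products}

\subsection{The vanishing bound}

Let $H$ be a compact group. The irreducible characters of $H\wr S_n$ are indexed by the diagrams $\bl$ of size $n$ whose components have weight one and are labelled by distinct irreducible representations $\phi$ of $H$. With $n_\phi=|\lambda^\phi|$, the character $\chi^{\bl}$ is induced from $\prod_\phi H\wr S_{n_\phi}$. On the factor labelled $\phi$, the inducing representation is $\phi^{\otimes n_\phi}$ tensored with the representation $\lambda^\phi$ of $S_{n_\phi}$. (This is Clifford theory for the normal subgroup $H^n$; see \cite[Chapter 4]{JK} for finite $H$.) The trivial group $H$ gives $S_n$.

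\begin{thm}\label{sym}
Let $\chi=\chi^{\bl}$ be an irreducible character of $S_n$ or of $H\wr S_n$, with level $\ell=\ell(\bl)\ge1$. For a Haar distributed $g$,
$$\PP(\chi(g)\ne0)\le C\,\Theta(\ell),\qquad \EE|\chi(g)|\le C\,\Theta(\ell)^{1/2}.$$
The same holds on $A_n$ for each irreducible constituent of the restriction of $\chi^\lambda$, with $\ell=\ell(\lambda)$.
\end{thm}
\begin{proof}
Let $\pi$ be the image of $g$ in $S_n$, and suppose $\chi(g)\neq0$. By the formula for an induced character, the cycle type of $\pi$ is a union of partitions $\rho^\phi$ with $\chi^{\lambda^\phi}(\rho^\phi)\ne0$ for all $\phi$. By the Murnaghan--Nakayama rule it is removable from $\bl$. Theorem \ref{abs} with $j=0$ gives the first bound. The second follows from the Cauchy--Schwarz inequality and $\EE|\chi(g)|^2=1$.

The restriction of $\chi^\lambda$ to $A_n$ is irreducible unless $\lambda=\lambda'$. In that case its two constituents equal $\chi^\lambda/2$ except on one cycle type, where $\chi^\lambda=\pm1$ \cite[Section 2.5]{JK}. So they vanish wherever $\chi^\lambda$ does, and we lose at most a factor $2$.
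\end{proof}

\begin{rem}
The group $U(1)\wr S_n$ is the normalizer of the diagonal torus in $U(n)$. For $1\le k\le n/2$, its representation on $\Lambda^k\mathbb C^n$ is irreducible of level $k$, with diagram $((n-k),(1^k))$. The character is the coefficient of $x^k$ in $\prod_i(1-(-x)^{c_i}w_i)$. Here the $c_i$ are the cycle lengths and the $w_i$ are independent uniform points of the circle. Almost surely this coefficient is nonzero exactly when some of the $c_i$ add up to $k$. So $\PP(\chi(g)\neq0)=i(n,k)$, and Theorem \ref{sym} contains the upper bound in \eqref{efg}.
\end{rem}

\subsection{Sharpness}

For $S_n$ itself we have to rule out cancellation. Recall that for $1\le k\le n/2$, the value $\chi^{(n-k,k)}(\pi)$ is the number of invariant sets of size $k$ minus the number of invariant sets of size $k-1$. Let $p(n,k)$ be the probability that these two numbers differ.

\begin{prop}\label{sharp}
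Whenever $C\le k\le n/3$, there are $n'\in[n-C,n]$ and $k'\in[k-C,k]$ such that the character $\chi^{(n'-k',k')}$, which has level $k'$, is nonzero on a proportion at least $c\,\Theta(k')$ of $S_{n'}$.
\end{prop}
\begin{proof}
Let $\bl$ have the two components $(n-k)$ and $(k)$, both of weight one. Take $j=0$, $m=k-1$ and $T=\lfloor\log m\rfloor-b$. The integer $b\ge3$ will be a large constant, and $k$ is large in terms of $b$. Call a jump of the row process early if it occurs by time $\tau_T$. Let $\cL$ be the set of subset sums of all the jump lengths, and $\cL'$ the set of subset sums of the early ones. By \eqref{efg}, $\PP(k\in\cL)\ge c_1\Theta(k)$ for an absolute $c_1>0$.

We first show that $k\in\cL'$ is much less likely. On that event, the early jump lengths are the lengths of a sequence of moves that empties the second component. By Lemma \ref{tilt},
$$\PP(k\in\cL')\le\PP(\cR_{\tau_T},\,D_T\ge b)+\QQ(D_T\le b,\ \text{the second row is empty at time }\tau_T).$$
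Under $\QQ$ the two rows are independent row processes, and the last event is preserved when they are shortened. As in Lemma \ref{dom}, we may start them from independent copies of $G_{\tau_{-1}}$ at the cost of a constant factor.

The second row is then empty at time $\tau_T$ exactly when its Poisson process has no later point. This has probability $1-e^{-\tau_T}\le e^{-b}$ and is independent of $D_T$. Proposition \ref{two} and Lemma \ref{walk} now give
$$\PP(k\in\cL')\le Ce^{-b/2}\vartheta(T)\le Ce^{-(1/2-\delta)b}\,\Theta(k).$$
Fix $b$ so that this is at most $\frac12c_1\Theta(k)$. Then $t=\tau_T-\tau_{-1}$ is bounded below by a positive constant.

Suppose that $k\in\cL\setminus\cL'$ and $Z_{\tau_T}=i$. Let $k'-1$ be the largest element of $\cL'$ below $k$. Then $k-i<k'\le k$ and $k'\notin\cL'$. Moreover, none of the first $i$ clocks rang during a time interval of length $t$, which has probability $e^{-it}$. The other clocks are independent of these. They drive a row process of length $n-i$, and on our event its jumps are exactly the early jumps. Consequently
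$$\tfrac12c_1\Theta(k)\le\sum_{1\le i\le k/2}e^{-it}\sum_{k-i<k'\le k}p(n-i,k')+\sum_{i>k/2}e^{-it}.$$
The last sum is exponentially small in $k$. In the double sum we have $k/2<k'\le(n-i)/2$, so Theorem \ref{sym} gives $p(n-i,k')\le C\Theta(k)$. Hence for a large enough constant $i_0$, the terms with $i\le i_0$ add up to at least $\frac14c_1\Theta(k)$. One of these boundedly many terms gives the claim.
\end{proof}

\subsection{Limit laws}

Let $c_k(\pi)$ be the number of cycles of length $k$. For each partition $\nu$ there is a polynomial $q_\nu$, the character polynomial, such that $\chi^{(n-|\nu|,\nu)}=q_\nu(c_1,c_2,\dots)$ for all $n\ge|\nu|+\nu_1$ \cite[I.7]{Mac}. Let $X_1,X_2,\dots$ be independent Poisson variables with $\EE X_k=1/k$, and let $\epsilon$ be an independent uniform sign.

\begin{coro}\label{laws}
Let $n\to\infty$ along any sequence. Let $\chi_n$ be an irreducible character of $S_n$ of level $\ell_n$, and let $\pi$ be uniform in $S_n$.
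\begin{enumerate}
\item $\PP(\chi_n(\pi)=0)\to1$ if and only if $\ell_n\to\infty$.
\item The nonconstant limits in law of variables $A_n\chi_n(\pi)+B_n$, with $A_n,B_n$ real, are exactly the nonconstant variables of the form
$$A\,q_\nu(X_1,X_2,\dots)+B\qquad\text{or}\qquad A\,\epsilon\,q_\nu(X_1,X_2,\dots)+B .$$
\end{enumerate}
\end{coro}
\begin{proof}
If $\ell_n\to\infty$ along a subsequence, Theorem \ref{sym} shows that $\chi_n(\pi)=0$ with probability tending to one along it. Any limit of $A_n\chi_n(\pi)+B_n$ is then constant.

If the level is bounded along a subsequence, we may pass to a further subsequence on which $\chi_n=q_\nu(c)$, or $\chi_n=\operatorname{sgn}\cdot\,q_\nu(c)$, with $\nu$ fixed. The product $\prod_k\binom{c_k}{m_k}$ counts the invariant sets of a given cycle type, and $\pi$ is uniform on the complement of such a set. It follows that for every polynomial $f$ and all large $n$,
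$$\EE f(c)=\EE f(X),\qquad \EE[\operatorname{sgn}\cdot f(c)]=0 .$$
By the method of moments, $(\operatorname{sgn},c_1,\dots,c_{|\nu|})$ converges in law to $(\epsilon,X_1,\dots,X_{|\nu|})$. So $\chi_n(\pi)$ converges to $q_\nu(X)$ or to $\epsilon q_\nu(X)$.

This limit has second moment one, which completes the first claim. Unless $\chi_n$ is trivial, the limit also has mean zero and so is not constant. The convergence of types theorem gives the second claim.
\end{proof}

\section{Finite linear and unitary groups}

Write $GL_n^{+}(q)=GL_n(q)$ and $GL_n^{-}(q)=U_n(q)$, and fix $G=GL_n^\varepsilon(q)$ with $\varepsilon=\pm1$. Let $\Phi$ be the set of orbits of $x\mapsto x^{\varepsilon q}$ on $\overline{\mathbb F}_q^{\,\times}$, and let $d_\phi$ be the size of the orbit $\phi$. The orbits whose size divides $k$ make up a cyclic group $M_k$ of order $q^k-\varepsilon^k$.

The eigenvalues of $g\in G$ form a union of orbits. We write $m_\phi$ for the multiplicity of $\phi$, so that $\sum d_\phi m_\phi=n$. The next lemma collects the standard facts that we need. For the first two parts see \cite{Ca}. The third is due to Green \cite{Gr} and to Lusztig and Srinivasan \cite{LS}, and the fourth follows from \cite[Theorem 4.2]{DL}.

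\begin{lem}\label{facts}\mbox{}
\begin{enumerate}
\item The multiplicities $(m_\phi)$ determine the conjugacy class of the semisimple part of $g$. Its centralizer is $\prod_\phi GL_{m_\phi}^{\varepsilon^{d_\phi}}(q^{d_\phi})$. The group $GL_m^\pm(Q)$ has $Q^{m(m-1)}$ unipotent elements.
\item The classes of maximal tori are indexed by the partitions $\rho$ of $n$, with $T_\rho\cong\prod_iM_{\rho_i}$. The element $(x_i)\in T_\rho$ has the eigenvalues $x_i^{(\varepsilon q)^h}$, $0\le h<\rho_i$.
\item The irreducible characters of $G$ are indexed by the diagrams $\bl=(\lambda^\phi)_{\phi\in\Phi}$ of size $n$ with weights $d_\phi$, and
$$\chi^{\bl}=\pm\sum_{(\rho^\phi)}\ \prod_\phi\frac{\chi^{\lambda^\phi}(\rho^\phi)}{z_{\rho^\phi}}\ R_{T_\rho}(\theta).$$
Here $\rho^\phi$ runs over the partitions of $|\lambda^\phi|$, and $\rho$ has the parts $d_\phi\rho_i^\phi$. The Deligne--Lusztig character $R_{T_\rho}(\theta)$ is attached to a linear character $\theta$ of $T_\rho$, which depends on $(\rho^\phi)$.
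\item $R_T(\theta)(g)=0$ unless the semisimple part of $g$ is conjugate to an element of $T$.
\end{enumerate}
\end{lem}

The level of $\chi^{\bl}$ is $\ell(\bl)$. For example, the linear characters and the Steinberg character have level zero. Let $G_1$ be the subgroup of elements of determinant one, that is, $SL_n(q)$ or $SU_n(q)$. It has index $|M_1|$ in $G$.

Call an orbit \emph{simple} for $g$ if $m_\phi=1$, and let $\mu(g)$ be the partition formed by the sizes of the simple orbits. It plays the role of the cycle type.

\begin{lem}\label{supp}
If $\chi^{\bl}(g)\ne0$, then $\mu(g)$ is removable from $\bl$. The same holds if $g\in G_1$ and $\psi(g)\ne0$ for an irreducible constituent $\psi$ of $\chi^{\bl}|_{G_1}$.
\end{lem}
\begin{proof}
By Lemma \ref{facts}, there are $\rho^\phi$ with all $\chi^{\lambda^\phi}(\rho^\phi)\neq0$ such that $g$ has the eigenvalues of some $(x_i)\in T_\rho$. If $x_i$ lies in an orbit of size $d$, it contributes $\rho_i/d$ copies of that orbit. So a simple orbit of size $d$ comes from a part $\rho_i=d$, and distinct simple orbits come from distinct indices $i$. Thus the parts of $\mu(g)$ form a sub-multiset of the parts of $\rho$. Any ordering of them extends to an ordering of $\rho$, and the Murnaghan--Nakayama rule in each component gives the required moves.

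For the second claim, note that the empty partition is always removable. So suppose that $g$ has a simple orbit, of size $d$. Its centralizer then contains a copy of $M_d$, on which the determinant is the surjective norm map $M_d\to M_1$. Hence $G=G_1C_G(g)$, and all the $G$-conjugates of $\psi$ agree at $g$. By Clifford's theorem, $\chi^{\bl}(g)$ is a positive multiple of $\psi(g)$.
\end{proof}

\begin{lem}\label{count}
Let $g$ be uniform in $G$ or in $G_1$. For $0\le j\le n$ and every partition $\mu$ of $n-j$,
$$\PP(\mu(g)=\mu)\le C\,2^{-j/4}/z_\mu .$$
\end{lem}
\begin{proof}
By the first part of Lemma \ref{facts}, the proportion of elements of $G$ with given multiplicities is $\prod_\phi v(m_\phi,d_\phi)$, where
$$v(m,d)=\frac{q^{dm(m-1)}}{|GL_m^{\varepsilon^d}(q^d)|}\le\frac{q^{-dm}}{\prod_{i\ge1}(1-2^{-i})}\le4q^{-dm},\qquad v(1,d)=\frac1{|M_d|}.$$
Let $\beta_j$ be the sum of these products over all families $(m_\phi)$ with $\sum d_\phi m_\phi=j$ and no $m_\phi$ equal to one. There are at most $2q^d$ orbits of size $d$, so
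$$\sum_{j\ge0}\beta_jq^{j/4}\le\exp\Big(8\sum_{d\ge1}q^d\sum_{m\ge2}q^{-3dm/4}\Big)\le C .$$
In particular $\beta_j\le Cq^{-j/4}$.

Now fix the non-simple orbits and their multiplicities. Each set of simple orbits with sizes $\mu$ contributes the factor $1/|T_\mu|$, where $T_\mu=\prod_iM_{\mu_i}$. It arises from exactly $z_\mu$ elements of $T_\mu$, so there are at most $|T_\mu|/z_\mu$ such sets. Thus in $G$ the probability is at most $\beta_j/z_\mu$.

In $G_1$ the proportions are multiplied by $|M_1|$, and we impose determinant one. If $\mu$ is nonempty, the determinant maps $T_\mu$ onto $M_1$. The condition therefore leaves $|T_\mu|/|M_1|$ elements of $T_\mu$, and we get $\beta_j/z_\mu$ again. If $\mu$ is empty, then $j=n$ and the probability is at most $\min(1,Cq^{1-n/4})\le C2^{-n/4}$.
\end{proof}

Combining the last two lemmas with the abstract theorem gives the result for these groups.

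\begin{thm}\label{lin}
Let $q$ be any prime power, and let $\chi$ be an irreducible character of $GL_n(q)$ or $U_n(q)$ of level $\ell\ge1$. For a uniform element $g$ of the group,
$$\PP(\chi(g)\ne0)\le C\,\Theta(\ell),\qquad \EE|\chi(g)|\le C\,\Theta(\ell)^{1/2}.$$
The same bounds hold on $SL_n(q)$ or $SU_n(q)$ for every irreducible constituent of the restriction of $\chi$.
\end{thm}
\begin{proof}
Let $\chi=\chi^{\bl}$. By Lemmas \ref{supp} and \ref{count} and Theorem \ref{abs}, in each case the probability of a nonzero value is at most
$$C\sum_{j=0}^n2^{-j/4}\sum_{\substack{|\mu|=n-j\\ \mu\text{ removable from }\bl}}\frac1{z_\mu}\ \le\ C\,\Theta(\ell)\sum_{j\ge0}\big(2^{-1/4}e^{1/10}\big)^j .$$
The series converges because $2^{-1/4}e^{1/10}<0.93$. The bound on the first moment follows from the Cauchy--Schwarz inequality.
\end{proof}

\end{document}
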